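\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\rnl}{\rho_{\mathrm{nl}}}
\newcommand{\rlti}{\rho_{\mathrm{lti}}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Mixed gain specifications under nonlinear feedback:\\ a pairwise law and the waterbed effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed gain specification asks a feedback loop to have different gains for different classes of inputs. For linear controllers, Bode's integral couples all the classes. We show that for nonlinear controllers they are coupled only in pairs. Consider a stable linear plant with $N$ disturbance models that share the control channel and the error signal, and that satisfy a regularity assumption. The best $\Lt$-gain achievable by any causal controller lies between $1/\sqrt2$ and $O(\sqrt{\log N})$ times the best linear gain for the hardest pair of models. Both the constant $1/\sqrt2$ and the order $\sqrt{\log N}$ are sharp. Nonlinear feedback thus gains at most 3~dB with two models, whereas its advantage is unbounded with three. We then determine the nonlinear waterbed effect for discrete-time minimum-phase plants with a unit delay. Suppose that attenuation is required on several frequency bands, no two of which cover all frequencies, with any finite gain allowed on out-of-band energy. Then the least overall gain is given, up to an additive constant 2, by an explicit formula involving only the most demanding band.
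\end{abstract}

\section{Introduction}
Bode's sensitivity integral and its variants for non-minimum-phase plants are the basic limitations of linear time-invariant (LTI) feedback \cite{Bode45,FZ84,FL85}. Attenuation on one frequency band is paid for by amplification elsewhere, and the payments for different bands accumulate. This is known as the waterbed effect.

Escaping linear limitations is a main motivation for reset and hybrid control, and it has been achieved for overshoot \cite{Beker01,HIGS20}. For energy gains, the classical results are negative. Nonlinear controllers do not improve a single $\Hi$ criterion \cite{KP86}, and a qualitative waterbed effect persists in nonlinear loops \cite{Shamma91}. Switching can reconcile several objectives asymptotically \cite{PS95}, but an asymptotic guarantee disregards the transient, which an $\Lt$-gain must include.

\emph{Mixed} input-output properties suggest a finer question. One way to define them is through a single frequency-dependent supply rate \cite{Griggs09}. Van den Eijnden and Chaffey \cite{EC24} instead split the input space and attach an inequality to each part, building on the time-domain form of the generalized Kalman-Yakubovich-Popov (KYP) lemma \cite{IHF05}. Nonlinear Bode diagrams are also defined by restricting the inputs \cite{KTD26}. These works analyze a given system. For design, the choice between the two definitions matters. One frequency-weighted gain bound is a single $\Hi$ criterion, so nonlinearity cannot help. Separate bounds for separate classes of inputs form a multiobjective problem \cite{SGC97}, to which that conclusion does not apply. Which specifications of the second kind can nonlinear feedback meet?

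We answer this question, up to explicit factors, for stable LTI plants whose $N$ disturbance models share the control channel and the error signal and satisfy a regularity assumption. Nonlinear feedback can meet all $N$ specifications if and only if linear feedback can meet every \emph{two} of them. The factor lost is $\sqrt2$ in one direction and of order $\sqrt{\log N}$ in the other. Neither factor depends on the plant, and both are sharp. For attenuation on frequency bands, no two of which cover the axis, it follows that the payments no longer accumulate: only the most demanding band has to be paid for.

The closest earlier result known to us is due to Kjellqvist \cite{Kj24}. It bounds the minimax error of multiple-model estimation \emph{at a single time instant} by Riccati recursions for pairs of models. Pairwise comparisons also underlie adaptive estimation in statistics \cite{Lepski90,CL05}. Here the criterion is the total error energy of a control loop, and the benchmark is linear feedback. Accumulating the error over time is what produces the factor $\sqrt{\log N}$. Our controllers adapt two known devices, supervisory switching \cite{HLM03} and the halving argument of online learning \cite{Littlestone88}.

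Section~\ref{sec:prob} formulates the problem and reviews the linear case. Section~\ref{sec:main} contains the pairwise law, the waterbed results and examples. Section~\ref{sec:conc} concludes, and two proofs are deferred to the Appendix.

\textbf{Notation.} Time is continuous or discrete unless stated otherwise. Signals and impulse responses are real. The space $\Lt$ of finite-energy signals on $t\ge0$ is regarded as a subspace of the two-sided space $\Lt^{\pm}$. Its norm is $\|\cdot\|$, and $\|x\|_t$ is the norm of $x$ restricted to $[0,t]$, taken as $0$ for $t<0$. For a measurable set $E$ of times with indicator $\one_E$,
\begin{equation}\label{eq:set}
\|\one_E x\|\le \sup_{t\in E}\|x\|_t .
\end{equation}
Bounded causal LTI systems form the space $\Hi$, and they satisfy $\|Gx\|_t\le\|G\|_\infty\|x\|_t$. We call $G\in\Hi$ inner if $G^*G=I$ on the frequency axis. The unit delay is denoted by $z$, so discrete-time transfer functions are power series in $z$.

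\section{Problem statement}\label{sec:prob}
\subsection{System setting}
We consider a stable LTI plant with $N\ge2$ disturbance models,
\begin{equation}\label{eq:plant}
e=T_iw+Pv,\qquad y=M_iw,\qquad i\in\{1,\dots,N\},
\end{equation}
where $T_i,M_i,P\in\Hi$ are matrix-valued. Here $w$ is the disturbance, $v$ the control input and $e$ the error. The signal $y$ is the measured output after subtracting the known contribution of $v$, as in internal model control. The index $i$ is constant in time and unknown to the controller.

A \emph{controller} is any map $K:\Lt\to\Lt$, $v=K(y)$, that is causal: inputs that agree on $[0,\tau)$ give outputs that agree on $[0,\tau)$. It may be nonlinear, time-varying and discontinuous.

\begin{assumption}\label{as:reg}
There is $\delta>0$ such that $P^*P\succeq\delta I$ at almost all frequencies, and each $M_i$ has a right inverse in $\Hi$.
\end{assumption}

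The second condition holds whenever each model includes additive sensor noise, however weak. By spectral factorization, $P^*P=P_o^*P_o$ and $M_iM_i^*=W_iW_i^*$, with $P_o^{\pm1},W_i^{\pm1}\in\Hi$. We absorb $P_o$ into the controller and assume from now on that $P$ is inner.

\subsection{Problem formulation}
\begin{definition}\label{def:level}
A controller achieves the mixed gain level $\rho$ if
\begin{equation}\label{eq:level}
\|T_iw+PK(M_iw)\|\le\rho\|w\|
\end{equation}
for all $i$ and all $w\in\Lt$. The infimum of achievable levels is denoted by $\rnl$.
\end{definition}

We compare $\rnl$ with the linear level $\rlti$ and the \emph{pairwise} linear level $\rho_2$. With $E_i(Q)=T_i+PQM_i$, these are
\begin{align*}
\rlti&=\inf_{Q\in\Hi}\max_i\|E_i(Q)\|_\infty,\\
\rho_2&=\max_{i,j}\inf_{Q\in\Hi}\max\{\|E_i(Q)\|_\infty,\|E_j(Q)\|_\infty\}.
\end{align*}

The main special case is the scalar \emph{sensitivity problem}
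\begin{equation}\label{eq:sens}
e=d-\Theta v,\qquad y=d,
\end{equation}
where $d$ is an output disturbance and $\Theta$, the all-pass factor of the plant, is rational, inner and nonconstant. The remaining factor of the plant is assumed invertible in $\Hi$.

A \emph{profile} $g_i$ is an even measurable function of frequency with positive upper and lower bounds. Let $A_i$ be the outer function with $|A_i|=g_i$, so that $A_i^{\pm1}\in\Hi$. With $T_i=M_i=A_i^{-1}$ and $P=-\Theta$, Assumption~\ref{as:reg} holds and \eqref{eq:level} reads
\begin{equation}\label{eq:prof}
\|e\|\le\rho\|A_id\|\quad\text{for all } i \text{ and all } d\in\Lt .
\end{equation}

To see the link with mixed properties, let $g_i=\mu_i$ on a frequency band $B_i$ and $g_i=L$ elsewhere. Let $\Pi_i$ be the orthogonal projection of $\Lt^\pm$ onto the signals with spectrum in $B_i$. For $\rho=1$, inequality \eqref{eq:prof} becomes
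\begin{equation}\label{eq:band}
\|e\|^2\le\mu_i^2\|d\|^2+(L^2-\mu_i^2)\|d-\Pi_id\|^2 .
\end{equation}
This is a gain bound with an input-dependent correction, like the integrated dissipation inequalities of \cite{EC24}. The correction is small for inputs concentrated in $B_i$. In contrast to \cite{EC24}, the classes of inputs are prescribed by the designer.

\subsection{The linear case}\label{sec:lin}
We use the model-matching distance formula, which is a form of the commutant lifting theorem.

\begin{lemma}[\cite{FD87,FF90}]\label{lem:dist}
Let $T,M,P\in\Hi$, with $P$ inner and $M$ right invertible in $\Hi$. Then
\begin{equation*}
\min_{Q\in\Hi}\|T+PQM\|_\infty=\sup_w\,\inf_{v\in\Lt}\|Tw+Pv\|,
\end{equation*}
where the supremum is over all $w\in\Lt^\pm$ with $\|w\|\le1$ and $Mw\in\Lt$.
\end{lemma}

In the sensitivity problem, the linear levels are explicit when $\Theta$ has a single zero. There are two standard cases, each with a probability measure $\nu$ on the frequency axis:
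\begin{equation}\label{eq:one}
\begin{aligned}
&\Theta=z, && d\nu=\frac{d\omega}{2\pi} &&\text{(discrete)},\\
&\Theta=\frac{a-s}{a+s}, && d\nu=\frac{a\,d\omega}{\pi(a^2+\omega^2)} &&\text{(continuous)},
\end{aligned}
\end{equation}
where $a>0$. The sensitivity $S=1-\Theta Q$ is then an arbitrary element of $\Hi$ that equals $1$ at the zero of $\Theta$. Jensen's inequality gives Bode's constraint $\int\ln|S|\,d\nu\ge0$, with equality for outer $S$. Hence, for any profile $g$,
\begin{equation}\label{eq:bode}
\min_{Q\in\Hi}\|S/g\|_\infty=\exp\Big(-\int\ln g\,d\nu\Big).
\end{equation}
Taking $g=\min_ig_i$ gives $\rlti$.

Neither linear time variation nor smooth nonlinearity improves on $\rlti$. Suppose that $K$ achieves level $\rho$ and has a bounded linear G\^ateaux derivative $Q_0$ at $0$. Then $Q_0$ is causal and also achieves level $\rho$. The causal linear $Q$ with level $\rho$ and $\|Q\|\le\|Q_0\|$ form a convex set that is compact in the weak operator topology. This set is invariant under the commuting maps $Q\mapsto D_\tau^*QD_\tau$, where $D_\tau$ is the delay by $\tau$ on $\Lt$. The Markov-Kakutani theorem gives a common fixed point, which is LTI. This is the averaging argument of \cite{SD91}.

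\section{Main results}\label{sec:main}
Theorem~\ref{th:pair} is the pairwise law, and Theorem~\ref{th:sharp} shows that it is sharp. Theorems~\ref{th:bands} and~\ref{th:exact} describe the waterbed effect.

\subsection{Characterization through pairs of specifications}
Choose an LTI controller $Q_j$ for each model separately, and compute from the measurement
\begin{equation*}
v_j=Q_jy,\qquad r_j(t)=\|W_j^{-1}y\|_t,\qquad \underline r(t)=\min_jr_j(t).
\end{equation*}
Under model $j$, the number $r_j(t)$ is a lower bound for $\|w\|$. If $\underline r(t)=0$, then $y$ and all $v_j$ vanish on $[0,t]$, and we set $v(t)=0$. Otherwise we use one of two rules.

\emph{Switching rule.} Set $v(t)=v_j(t)$, where $j$ is the smallest index with $r_j(t)=\underline r(t)$.

\emph{Averaging rule.} Let $k\in\mathbb Z$ satisfy $2^{k-1}<\underline r(t)\le2^k$, and set
\begin{equation*}
v(t)=\frac1{|\mathcal A(t)|}\sum_{j\in\mathcal A(t)}v_j(t),\quad \mathcal A(t)=\{j:r_j(t)\le2^k\}.
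\end{equation*}

Both rules are causal and time-invariant. They are finite-dimensional when the $Q_j$ and $W_j$ are rational.

\begin{theorem}\label{th:pair}
Under Assumption~\ref{as:reg},
\begin{equation}\label{eq:main}
\frac{\rho_2}{\sqrt2}\le\rnl\le c_N\,\rho_2,
\end{equation}
where
\begin{equation*}
c_N=\min\big\{1+4\sqrt{N-1},\;19+10\sqrt{\ln N}\big\}.
\end{equation*}
More precisely, let $\rho>\rho_2$ and take any $Q_j\in\Hi$ with $\|E_j(Q_j)\|_\infty\le\rho$. Then the switching rule achieves the level $(1+4\sqrt{N-1})\rho$, and the averaging rule achieves the level $(19+10\sqrt{\ln N})\rho$. Both have finite gain from $y$ to $v$.
\end{theorem}

We first prove a weighted form of the lower bound.

\begin{lemma}\label{lem:two}
Under Assumption~\ref{as:reg}, suppose that a controller achieves level $\rho$. Then for all $i,j$ and $\lambda\in(0,1)$ there is $Q\in\Hi$ with
\begin{equation*}
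\big\|\big[\sqrt\lambda\,E_i(Q)\quad\sqrt{1-\lambda}\,E_j(Q)\big]\big\|_\infty\le\rho .
\end{equation*}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:dist} to
\begin{equation*}
T=[\sqrt\lambda\,T_i\;\;\sqrt{1-\lambda}\,T_j],\quad M=[\sqrt\lambda\,M_i\;\;\sqrt{1-\lambda}\,M_j].
\end{equation*}
Let $M^+\in\Hi$ be a right inverse of $M$, and let $w\in\Lt^\pm$ satisfy $Mw\in\Lt$. We must show that $\inf_{v\in\Lt}\|Tw+Pv\|\le\rho\|w\|$.

We first reduce to signals with a starting time. Put $w^\tau=\one_{[-\tau,\infty)}w$ and $n^\tau=\one_{(-\infty,0)}Mw^\tau$. Then $n^\tau\to0$ as $\tau\to\infty$. The signal $w^\tau-M^+n^\tau$ vanishes before $-\tau$, is mapped by $M$ into $\Lt$, and converges to $w$. By continuity we may assume that $w$ vanishes before $-\tau$. After a delay by $\tau$, we have $w=(w_1,w_2)\in\Lt$ with $Mw=0$ on $[0,\tau)$, and the infimum is over those $v\in\Lt$ that vanish on $[0,\tau)$.

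Drive model $i$ with $\sqrt\lambda\,w_1$ and model $j$ with $-\sqrt{1-\lambda}\,w_2$. The two measurements agree on $[0,\tau)$. By causality, so do the two control signals $v'$ and $v''$. The difference of the two errors is $Tw+P(v'-v'')$, and by \eqref{eq:level} its norm is at most
\begin{equation*}
\rho\big(\sqrt\lambda\,\|w_1\|+\sqrt{1-\lambda}\,\|w_2\|\big)\le\rho\|w\|.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pair}]
Lemma~\ref{lem:two} with $\lambda=1/2$ gives the lower bound. The upper bound takes four steps.

\emph{Step 1: the candidate control signals are pairwise close.} Since $\rho>\rho_2$, for each pair $i,j$ there is $Q_{ij}\in\Hi$ with $\|E_i(Q_{ij})\|_\infty\le\rho$ and $\|E_j(Q_{ij})\|_\infty\le\rho$. As $P$ is inner and $W_iW_i^*=M_iM_i^*$,
\begin{equation*}
\|(Q_i-Q_{ij})W_i\|_\infty=\|E_i(Q_i)-E_i(Q_{ij})\|_\infty\le2\rho,
\end{equation*}
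and likewise for $j$. Now
\begin{equation*}
v_i-v_j=(Q_i-Q_{ij})W_i\,W_i^{-1}y-(Q_j-Q_{ij})W_j\,W_j^{-1}y .
\end{equation*}
With $\kappa=2\rho$, it follows that for every $y\in\Lt$ and every $t$,
\begin{equation}\label{eq:close}
\|v_i-v_j\|_t\le\kappa\big(r_i(t)+r_j(t)\big).
\end{equation}
For the rest of the proof, fix $y\ne0$ and $i$, and put $R=\|W_i^{-1}y\|$.

\emph{Step 2: the switching rule.} At a time $t$ when $j$ is selected, $r_j(t)\le r_i(t)\le R$. By \eqref{eq:set} and \eqref{eq:close}, the energy of $v_j-v_i$ over all such times is at most $4\kappa^2R^2$. Summing over $j\ne i$ gives
\begin{equation}\label{eq:sw}
\|v-v_i\|\le2\kappa\sqrt{N-1}\,R .
\end{equation}

\emph{Step 3: the averaging rule.} The sets $I_k=\{t:2^{k-1}<\underline r(t)\le2^k\}$ are consecutive intervals. Below, $k$ ranges over the indices with $I_k\neq\emptyset$. There is a largest such index $\bar k$, and $2^{\bar k}<2R$. On $I_k$ the set $\mathcal A(t)$ is nonempty and shrinks with $t$, so some index $j_k$ belongs to it throughout $I_k$. Put $u=\sum_k\one_{I_k}v_{j_k}$.

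We first bound $v-u$. For $t\in I_k$, convexity gives
\begin{equation*}
|v(t)-u(t)|^2\le\frac1{|\mathcal A(t)|}\sum_{j\in\mathcal A(t)}|v_j(t)-v_{j_k}(t)|^2 .
\end{equation*}
The sets $I_{k,j}=\{t\in I_k:j\in\mathcal A(t)\}$ are initial segments of $I_k$ and are therefore nested. List the indices $j$ in order of decreasing $I_{k,j}$, starting with $j_k$. If $j$ is in position $n$, then $|\mathcal A(t)|\ge n$ on $I_{k,j}$. By \eqref{eq:set} and \eqref{eq:close}, we also have $\|\one_{I_{k,j}}(v_j-v_{j_k})\|\le2\kappa2^k$. Hence
\begin{equation}\label{eq:vu}
\|v-u\|^2\le\sum_{k\le\bar k}4\kappa^24^k\sum_{n=2}^N\frac1n\le\frac{64}3\kappa^2R^2\ln N .
\end{equation}

We next bound $u-v_i$. For $k<\bar k$, let $k^+$ be the next index with a nonempty interval, and put $j_k'=j_{k^+}$. Put $j'_{\bar k}=i$ and $J_k=\bigcup_{l\le k}I_l$. Telescoping at each time gives
\begin{equation*}
u-v_i=\sum_k\one_{J_k}(v_{j_k}-v_{j'_k}).
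\end{equation*}
On $J_k$ we have $r_{j_k}\le2^k$. We also have $r_{j_k'}\le2^{k^+}$ if $k<\bar k$, and $r_{j'_k}\le R$ if $k=\bar k$. By \eqref{eq:set} and \eqref{eq:close},
\begin{equation*}
\|u-v_i\|\le\kappa\Big(2\sum_{k\le\bar k}2^k+R\Big)\le9\kappa R .
\end{equation*}
Together with \eqref{eq:vu}, this yields
\begin{equation}\label{eq:av}
\|v-v_i\|\le\kappa\big(9+5\sqrt{\ln N}\big)R .
\end{equation}

\emph{Step 4: the closed loop.} Inequalities \eqref{eq:sw} and \eqref{eq:av} hold for every $y\in\Lt$, so both controllers have finite gain. Under model $i$ we have $R=\|W_i^{-1}M_iw\|\le\|w\|$ and
\begin{equation*}
e=E_i(Q_i)w+P(v-v_i).
\end{equation*}
Substituting \eqref{eq:sw} or \eqref{eq:av}, with $\kappa=2\rho$, gives the stated levels.
\end{proof}

The controllers $Q_{ij}$ occur only in the proof. The design itself requires one standard $\Hi$ synthesis per model, and it comes within a factor $O(\sqrt{\log N})$ of the best causal controller.

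For $N=2$ we have $\rho_2=\rlti$, so nonlinear feedback gains at most a factor $\sqrt2$. For general $N$, combining Theorem~\ref{th:pair} with \eqref{eq:bode} gives a nonlinear counterpart of Bode's integral.

\begin{corollary}\label{cor:bode}
For the sensitivity problem with $\Theta$ and $\nu$ as in \eqref{eq:one},
\begin{equation*}
-\ln\sqrt2\le\ln\rnl+\min_{i,j}\int\ln\min(g_i,g_j)\,d\nu\le\ln c_N .
\end{equation*}
\end{corollary}

\begin{example}[Three specifications]\label{ex:three}
Partition the frequency axis into three bands of $\nu$-measure $1/3$. For $0<\varepsilon<1$, let $g_i=\varepsilon$ on the $i$th band and $g_i=\varepsilon^{-2}$ elsewhere. By \eqref{eq:bode}, $\rho_2=1$ and $\rlti=1/\varepsilon$. The switching rule achieves level $7$ for every $\varepsilon$. The advantage over linear controllers, and over the differentiable controllers of Section~\ref{sec:lin}, is therefore unbounded already for $N=3$.
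\end{example}

\begin{theorem}\label{th:sharp}
Let $\varepsilon>0$.
\begin{enumerate}
\item For every $N\ge2$ there is a system \eqref{eq:plant} that satisfies Assumption~\ref{as:reg}, has scalar $e$ and $v$ and two measurements, and for which $\rho_2\le1+\varepsilon$ and $\rnl\ge\sqrt{\lfloor\log_2N\rfloor}$.
\item There is a discrete-time sensitivity problem with $\Theta=z$ and $N=2$ for which $\rnl\le(1/\sqrt2+\varepsilon)\rho_2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}.

\subsection{The waterbed effect}
We return to the sensitivity problem \eqref{eq:sens}. A \emph{band} is a finite union of nondegenerate closed frequency intervals that is symmetric about $0$ and is not the whole axis.

\begin{definition}\label{def:band}
Let $B_1,\dots,B_N$ be bands. A controller has overall gain $\gamma$ and band gains $\mu_1,\dots,\mu_N$ if there is $L<\infty$ such that $\|e\|\le\gamma\|d\|$ and \eqref{eq:band} hold for all $i$ and all $d\in\Lt$.
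\end{definition}

For an LTI controller, this says exactly that $\|S\|_\infty\le\gamma$ and $|S|\le\mu_i$ on $B_i$. The latter is the finite-frequency inequality of the generalized KYP lemma. In what follows, $A_i$ corresponds to the profile that equals $\mu_i$ on $B_i$ and $L$ elsewhere.

Suppose that two bands $B_i$ and $B_j$ cover the axis. If a controller has band gains $\mu_i$ and $\mu_j$, then Lemma~\ref{lem:two} gives a sensitivity with $\|S\|_\infty\le\sqrt2\max(\mu_i,\mu_j)$. Since $S=1$ at a zero of $\Theta$, we get $\max(\mu_i,\mu_j)\ge1/\sqrt2$, whatever the overall gain. When no two bands cover the axis, there is no such obstruction.

\begin{lemma}\label{lem:oracle}
Suppose that no two bands cover the frequency axis, and let $\mu_i>0$ and $\varepsilon>0$. For all sufficiently large $L$, there is a time-invariant controller $d\mapsto v_*$ whose error $e_*$ satisfies $\|e_*\|\le\varepsilon\|A_id\|$ for all $i$ and $d$.
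\end{lemma}

\begin{proof}
Identify the frequency axis with the unit circle, using a bilinear transformation in continuous time. The closure of $B_i\cup B_j$ is a proper subset of the circle, and $1/\Theta$ is holomorphic near it. By Runge's theorem there is a polynomial $Q$ for which $|1-\Theta Q|$ is as small as desired on this set. By symmetry, $Q$ can be taken real. Elsewhere, $|1-\Theta Q|/L\to0$ uniformly as $L\to\infty$. Thus $\rho_2\to0$ as $L\to\infty$, and Theorem~\ref{th:pair} applies.
\end{proof}

The controller of Lemma~\ref{lem:oracle} may have a very large overall gain. The next two theorems show how far that gain can be reduced.

\begin{theorem}\label{th:bands}
Consider \eqref{eq:sens}, with bands no two of which cover the frequency axis. Let $0<\mu_i\le1\le\gamma$.
\begin{enumerate}
\item Suppose that a controller has overall gain $\gamma$ and band gains $\mu_i$. Then, for each $i$ separately, some LTI controller has overall gain $\sqrt2\gamma$ and gain $\sqrt2\mu_i$ on $B_i$.
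\item Suppose that, for each $i$ separately, some LTI controller has overall gain $\gamma$ and gain $\mu_i$ on $B_i$. Then a single time-invariant controller has overall gain $4\gamma$ and band gains $4\mu_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), treat the constant profile $\gamma$ as an additional model. Apply Lemma~\ref{lem:two}, with $\lambda=1/2$, to this model and model $i$.

For 2), let $Q_i$ be the given LTI controllers, and take $v_*$ from Lemma~\ref{lem:oracle} with $\varepsilon=1/6$ and $L\ge\gamma$. Since $\Theta$ is inner,
\begin{equation*}
\|v_*-Q_id\|=\|e_*-(1-\Theta Q_i)d\|\le\tfrac76\|A_id\|.
\end{equation*}
Apply this to the input $A_i^{-1}\one_{[0,t]}A_id$, which agrees with $d$ on $[0,t]$. Causality gives $\|v_*-Q_id\|_t\le\frac76\|A_id\|_t$. Moreover, $\|Q_i\|_\infty\le1+\gamma\le2\gamma$. With $r_*(t)=\min_i\|A_id\|_t$ and $r_0(t)=\gamma\|d\|_t$, we obtain
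\begin{equation}\label{eq:star}
\|v_*\|_t\le\tfrac76r_*(t)+2r_0(t).
\end{equation}

Set $v(t)=v_*(t)$ if $r_*(t)\le\frac34r_0(t)$, and $v(t)=0$ otherwise. Applying \eqref{eq:set} and \eqref{eq:star} to the first set of times gives $\|v\|\le3\gamma\|d\|$, and so $\|e\|\le4\gamma\|d\|$. Applying them to the second set gives $\|v-v_*\|\le(\frac76+\frac83)\|A_id\|$ for every $i$. Hence $\|e\|\le\|e_*\|+\|v-v_*\|\le4\|A_id\|$.
\end{proof}

The constants in Theorem~\ref{th:bands} do not depend on $N$. For the unit delay, which is the setting of the discrete-time Bode integral, they can be replaced by an additive constant.

\begin{theorem}\label{th:exact}
Consider \eqref{eq:sens} in discrete time with $\Theta=z$, and with bands no two of which cover the frequency axis. Let $\theta_i=\nu(B_i)$ and $0<\mu_i\le1$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\max_i\Gamma_i,\qquad \Gamma_i=\sqrt{1-\theta_i}\,\Big(\frac{\sqrt{\theta_i}}{\mu_i}\Big)^{\theta_i/(1-\theta_i)} .
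\end{equation}
If a controller has band gains $\mu_i$ and overall gain $\gamma$, then $\gamma\ge\Gamma$. Conversely, there is a time-invariant controller with band gains $\mu_i$ and overall gain $\Gamma+2$.
\end{theorem}

The proof is given in Appendix~\ref{app:exact}.

For comparison, put $B=\bigcup_iB_i$ and $\mu(\omega)=\min\{\mu_i:\omega\in B_i\}$. If $\nu(B)<1$, then by \eqref{eq:bode} the least overall gain of an LTI controller satisfies
\begin{equation}\label{eq:glti}
\ln\gamma_{\mathrm{lti}}=\frac1{1-\nu(B)}\int_B\ln\frac1{\mu}\,d\nu .
\end{equation}
The integral over all bands in \eqref{eq:glti} is replaced in \eqref{eq:Gamma} by a maximum over single bands.

\begin{example}[Nested and covering bands]
Take nested low-frequency bands with $\theta_i=2^{-i}$ and $\mu_i=h^{1-2^i}$, where $h>1$ and $i=1,\dots,N$. The integral in \eqref{eq:glti} equals $\frac N2\ln h$, so $\gamma_{\mathrm{lti}}=h^N$. On the other hand $\Gamma\le h$, so a nonlinear controller achieves the overall gain $h+2$ for every $N$.

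Next, take three bands with $\theta_i=1/3$ that together cover the axis, and let $\mu_i=0.1$. Then $\Gamma\approx1.96$. A nonlinear loop with overall gain below $4$ therefore has band gain $-20$~dB on each of the three bands. No LTI loop does so at any overall gain. There is no contradiction, because a disturbance that is spread over all three bands need not be attenuated.
\end{example}

The constant $L$ in these constructions can be large, so the band gains are informative only for inputs with little out-of-band energy. When $L$ is prescribed, the achievable level is described by Theorem~\ref{th:pair} and Corollary~\ref{cor:bode}.

\section{Conclusions}\label{sec:conc}
For the plants considered here, the mixed gain specifications that nonlinear feedback can meet are characterized by linear feasibility of pairs, up to the sharp factors $\sqrt2$ and $O(\sqrt{\log N})$. Splitting the input space thus offers little with two classes of inputs and can offer an arbitrarily large improvement with three. The waterbed effect survives for each single band, but it does not accumulate over bands of which no two cover the axis.

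Several questions remain open. Our example for $\sqrt{\log N}$ uses two measurements, and we do not know whether $c_N$ can be replaced by an absolute constant in Corollary~\ref{cor:bode}. The controllers are discontinuous, and no incremental gain bound is claimed. Specifications with a different error signal for each model are not covered.

\appendix
\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
\emph{Item 1).} Let $k=\lfloor\log_2N\rfloor$. Index the models by $\sigma\in\{-1,1\}^k$, repeating some if $N>2^k$. With $w=(a,n)$ and a small $\eta>0$, let
\begin{gather*}
e=F_\sigma a-v,\qquad y=\begin{bmatrix}a\\G_\sigma a\end{bmatrix}+\eta n,\\
F_\sigma=\sum_{l=1}^k\sigma_lz^{l-1},\qquad G_\sigma=\sum_{l=1}^k3^{-l}\sigma_lz^l .
\end{gather*}
Assumption~\ref{as:reg} holds.

Take $a=\one_{[0,1)}$ and $n=0$. On $[l-1,l)$ the error is $\sigma_l-v$, while by causality $v$ depends only on $\sigma_1,\dots,\sigma_{l-1}$. The average of $\|e\|^2$ over $\sigma$ is therefore at least $k$. Hence $\rnl\ge\sqrt k$.

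Now let $\sigma$ and $\sigma'$ first differ at position $m$. Write $\bar F,\bar G$ for the averages of the corresponding filters. The half-differences have the form
\begin{equation*}
\tfrac12(F_\sigma-F_{\sigma'})=\sigma_mz^{m-1}+z^mX,\quad \tfrac12(G_\sigma-G_{\sigma'})=z^mU,
\end{equation*}
where $X$ and $U$ are polynomials in $z$. The constant term of $U$ has modulus $3^{-m}$, and the moduli of its other coefficients sum to less than $3^{-m}/2$. So $U^{-1}\in\Hi$. For $n=0$, the LTI controller
\begin{equation*}
v=\bar Fy_1+XU^{-1}(y_2-\bar Gy_1)
\end{equation*}
gives $e=\pm\sigma_mz^{m-1}a$ in the two models. These finitely many controllers do not depend on $\eta$, so $\rho_2\le1+O(\eta)$.

\emph{Item 2).} Let $\Lambda>1$. Let $g_1=\Lambda$ on half of the frequency axis and $g_1=1/\Lambda$ on the other half, and let $g_2=1/g_1$. By \eqref{eq:bode}, $\rho_2=\Lambda$.

We may take $A_1(0)=A_2(0)=1$. The coefficients of $A_i-1$ then have Euclidean norm $\beta$, where
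\begin{equation*}
\beta^2=\tfrac12(\Lambda^2+\Lambda^{-2})-1\le\Lambda^2/2 .
\end{equation*}
Choosing $v$ amounts to choosing a strictly causal prediction $p=zv$ of $d$. Put $a_i=A_id$ and $s_i(t)=\|a_i\|_{t-1}$. The predictions $p_i=d-a_i$ are strictly causal. Since $A_2a_1=A_1a_2$,
\begin{equation*}
p_1-p_2=a_2-a_1=(A_2-1)a_1-(A_1-1)a_2 .
\end{equation*}
With $s_i=s_i(t)$, these two expressions give
\begin{equation}\label{eq:delta}
\begin{split}
\|p_1-p_2\|_{t-1}&\le s_1+s_2,\\
|p_1(t)-p_2(t)|&\le\beta(s_1+s_2).
\end{split}
\end{equation}

Let $q=\sqrt\Lambda$. Set $p=p_1$ when $s_2>qs_1$, set $p=p_2$ when $s_1>qs_2$, and set $p=(s_2p_1+s_1p_2)/(s_1+s_2)$ otherwise. When $s_1=s_2=0$, set $p=p_1=p_2=0$. At all times, $|p-p_1|\le|p_1-p_2|$.

Let $R=\|a_1\|$, and let $t$ be any time with $p(t)\ne p_1(t)$. Then $s_2\le qs_1\le qR$, so $\|p-p_1\|_{t-1}\le(1+q)R$ by \eqref{eq:delta}. In both remaining cases of the rule, \eqref{eq:delta} also gives $|p(t)-p_1(t)|\le\beta(1+1/q)R$. Using \eqref{eq:set} and $e=a_1-(p-p_1)$, we obtain
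\begin{equation*}
\|e\|\le\big(2+q+\beta(1+1/q)\big)\|A_1d\| .
\end{equation*}
By symmetry, the same bound holds with $A_2$. Hence $\rnl/\rho_2\le1/\sqrt2+O(\Lambda^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}
The number $\Gamma_i$ is the positive solution of
\begin{equation}\label{eq:geo}
\Big(\frac{\mu_i^2}{\theta_i}\Big)^{\theta_i}\Big(\frac{\Gamma_i^2}{1-\theta_i}\Big)^{1-\theta_i}=1 .
\end{equation}

\emph{Lower bound.} Apply Lemma~\ref{lem:two}, with $\lambda=\theta_i$, to the $i$th profile and the constant profile $\gamma$. This gives a sensitivity $S$ with
\begin{equation*}
|S|^2\Big(\frac{\theta_i}{g_i^2}+\frac{1-\theta_i}{\gamma^2}\Big)\le1 .
\end{equation*}
So $|S|^2\le\mu_i^2/\theta_i$ on $B_i$ and $|S|^2\le\gamma^2/(1-\theta_i)$ elsewhere. Comparing $\int\ln|S|\,d\nu\ge0$ with \eqref{eq:geo} gives $\gamma\ge\Gamma_i$.

\emph{Upper bound.} For each $\varepsilon>0$, we construct a controller with overall gain $\sqrt{(\Gamma+1)^2+3}$ and band gains $(1+(\Gamma+5)\varepsilon)\mu_i$. This suffices. Indeed, $(\Gamma+1)^2+3<(\Gamma+2)^2$ and $\Gamma$ is continuous in the $\mu_i$, so the construction can be applied to slightly smaller band gains.

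Take $L\ge\Gamma/\varepsilon$ large enough for Lemma~\ref{lem:oracle}, and put $p_*=zv_*$, so that $e_*=d-p_*$. Write $D(t)=\|d\|_{t-1}$. We define the strictly causal signal $p=zv$ as follows:
\begin{itemize}
\item if $\|e_*\|_{t-1}>D(t)$, then $p(t)=0$;
\item otherwise, $p(t)$ is $p_*(t)$ saturated at $\pm(\Gamma+1)D(t)$.
\end{itemize}
The value $p(t)$ always lies between $0$ and $p_*(t)$. Thus $v\in\Lt$, and $e=d-p$ satisfies
\begin{equation}\label{eq:between}
|e(t)|\le\max\{|d(t)|,|e_*(t)|\}.
\end{equation}

\emph{Overall gain.} Fix a horizon $\tau$, and let $t\le\tau$ be the last time with $p(t)\ne0$. If there is none, then $e=d$ on $[0,\tau]$. Otherwise $\|e_*\|_{t-1}\le D(t)$, and \eqref{eq:between} gives $\|e\|_{t-1}^2\le2D(t)^2$. Moreover,
\begin{equation*}
|e(t)|^2\le\big(|d(t)|+(\Gamma+1)D(t)\big)^2\le\big(1+(\Gamma+1)^2\big)\|d\|_t^2,
\end{equation*}
and $e=d$ on $(t,\tau]$. Hence $\|e\|_\tau^2\le((\Gamma+1)^2+3)\|d\|_\tau^2$.

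\emph{Band gains.} Fix $i$ and put $R=\|A_id\|$, so that $\|e_*\|\le\varepsilon R$. Let $S$ be the outer function with $S(0)>0$, with $|S|^2=\mu_i^2/\theta_i$ on $B_i$, and with $|S|^2=\Gamma_i^2/(1-\theta_i)$ elsewhere. By \eqref{eq:geo}, $S(0)=1$. Therefore
\begin{align*}
\int|S-1|^2d\nu&=\mu_i^2+\Gamma_i^2-1\le\Gamma^2,\\
\int|S/A_i|^2d\nu&=1+\Gamma_i^2/L^2\le(1+\varepsilon)^2 .
\end{align*}
Write $d=(S/A_i)A_id-(S-1)d$. Since $S-1$ is strictly causal, the Cauchy-Schwarz inequality gives, for all $t$,
\begin{equation}\label{eq:point}
|d(t)|\le(1+\varepsilon)R+\Gamma D(t).
\end{equation}

Fix a horizon $\tau$, and let $t\le\tau$ be the last time with $p(t)\ne p_*(t)$. If there is none, then $\|e\|_\tau\le\varepsilon R$. Otherwise, \eqref{eq:between} gives $\|e\|_{t-1}\le D(t)+\varepsilon R$, and there are two cases.

If the saturation is active at time $t$, then by \eqref{eq:point},
\begin{align*}
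|e(t)|&\le|e_*(t)|+|p_*(t)|-(\Gamma+1)D(t)\\
&\le2|e_*(t)|+|d(t)|-(\Gamma+1)D(t)\\
&\le(1+3\varepsilon)R-D(t).
\end{align*}
The terms $D(t)$ cancel, and $\|e\|_t\le(1+4\varepsilon)R$.

If instead $\|e_*\|_{t-1}>D(t)$, then $D(t)<\varepsilon R$ and $e(t)=d(t)$. Now \eqref{eq:point} gives $\|e\|_t\le(1+(\Gamma+3)\varepsilon)R$.

In both cases $e=e_*$ on $(t,\tau]$, so $\|e\|_\tau\le(1+(\Gamma+5)\varepsilon)R$. Letting $\tau\to\infty$ gives the stated band gains. \qed

\begin{thebibliography}{99}
\bibitem{Bode45} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{FZ84} B.~A. Francis and G.~Zames, ``On $H^\infty$-optimal sensitivity theory for SISO feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29, 1984.
\bibitem{FL85} J.~S. Freudenberg and D.~P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.
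\bibitem{Beker01} O.~Beker, C.~V. Hollot, and Y.~Chait, ``Plant with integrator: an example of reset control overcoming limitations of linear feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{HIGS20} S.~van den Eijnden, M.~Heertjes, W.~Heemels, and H.~Nijmeijer, ``Hybrid integrator-gain systems: a remedy for overshoot limitations in linear control?'' \emph{IEEE Control Syst. Lett.}, vol.~4, 2020.
\bibitem{KP86} P.~P. Khargonekar and K.~Poolla, ``Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers,'' \emph{Syst. Control Lett.}, vol.~6, 1986.
\bibitem{Shamma91} J.~S. Shamma, ``Performance limitations in sensitivity reduction for nonlinear plants,'' \emph{Syst. Control Lett.}, vol.~17, 1991.
\bibitem{PS95} K.~Poolla and J.~S. Shamma, ``Optimal asymptotic robust performance via nonlinear controllers,'' \emph{Int. J. Control}, vol.~62, 1995.
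\bibitem{Griggs09} W.~M. Griggs, B.~D.~O. Anderson, A.~Lanzon, and M.~C. Rotkowitz, ``Interconnections of nonlinear systems with `mixed' small gain and passivity properties and associated input-output stability results,'' \emph{Syst. Control Lett.}, vol.~58, 2009.
\bibitem{EC24} S.~van den Eijnden and T.~Chaffey, ``Characterizing nonlinear systems with mixed input-output properties through dissipation inequalities,'' arXiv:2409.00282, 2024.
\bibitem{IHF05} T.~Iwasaki, S.~Hara, and A.~L. Fradkov, ``Time domain interpretations of frequency domain inequalities on (semi)finite ranges,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{KTD26} J.~P.~J. Krebbekx, R.~T\'oth, and A.~Das, ``Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma,'' arXiv:2611.39593, 2026.
\bibitem{SGC97} C.~Scherer, P.~Gahinet, and M.~Chilali, ``Multiobjective output-feedback control via LMI optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
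\bibitem{Kj24} O.~Kjellqvist, ``Minimax performance limits for multiple-model estimation,'' arXiv:2312.05159, 2023.
\bibitem{Lepski90} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1990.
\bibitem{CL05} T.~T. Cai and M.~G. Low, ``On adaptive estimation of linear functionals,'' \emph{Ann. Statist.}, vol.~33, 2005.
\bibitem{HLM03} J.~P. Hespanha, D.~Liberzon, and A.~S. Morse, ``Hysteresis-based switching algorithms for supervisory control of uncertain systems,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{Littlestone88} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.
\bibitem{FD87} B.~A. Francis and J.~C. Doyle, ``Linear control theory with an $H_\infty$ optimality criterion,'' \emph{SIAM J. Control Optim.}, vol.~25, 1987.
\bibitem{FF90} C.~Foias and A.~E. Frazho, \emph{The Commutant Lifting Approach to Interpolation Problems}. Birkh\"auser, 1990.
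\bibitem{SD91} J.~S. Shamma and M.~A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\end{thebibliography}

\end{document}
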